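\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title[Divergence and contamination bias]{Divergence and contamination bias, sharp bounds for smooth moment models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Power divergences have been proposed, partly for their robustness, for inference in moment constrained models with smooth densities. We determine how robust they are, and how robust any decomposable divergence can be. The criterion is the asymptotic bias of the moment parameter under a fraction $\eps$ of contamination, in the worst case over models on $[0,1]^m$. A bounded class of continuous moment functions admits a decomposable divergence with bias $O(\eps)$ if and only if it is bounded in a Hilbert space continuously embedded in $C([0,1]^m)$. For densities in a H\"older ball of order $s$, bounded away from zero, and moment functions with $t\in\{0,1,\dots\}$ bounded derivatives, the best order is $\eps^{(s+t+m/2)/(s+m)}$, $\eps\sqrt{\log(1/\eps)}$ or $\eps$, according as $2t<m$, $2t=m$ or $2t>m$. Power divergences stay at the order for $t=0$. If $q^\alpha$ is only assumed Lipschitz, with a large enough constant, the power divergence of index $\alpha\in(0,1]$ has worst case bias of exact order $\eps^{1/2+\alpha/(2+2m\alpha)}$, attained for the mean in a fixed model.
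\end{abstract}

\maketitle

\section{Introduction}

A minimum divergence estimator is often preferred to maximum likelihood because it is expected to resist a small proportion of aberrant data. In a regular parametric family this can be checked on the influence function. When the model has an infinite dimensional part, a new effect appears. An outlier can deform the fitted density near its own position, and the constraints of the model can pass this deformation on to the parameter of interest.

Broniatowski and Moutsouka \cite{BM} consider models defined by moment conditions together with a smoothness condition on the density. They call a divergence and a model adequate when the projection is well posed and the estimator is consistent. They recommend the power divergences, with parametric robustness as one of the reasons, and leave open how the choice of the projection rule affects the solution. How much of this robustness survives in smooth moment models? Could another decomposable divergence do better? We answer both questions in terms of the worst case bias.

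Throughout, $K=[0,1]^m$ carries the Lebesgue measure $\lambda$. A measure $Q$ is identified with its density $q$, and $Qg:=\int g\,dQ$. The letters $c,C$ denote positive constants which may change from line to line and never depend on $\eps$. We write $a\asymp b$ for $ca\le b\le Ca$.

\subsection{Semiparametric models under moment conditions}

A model is given by a set $E$ of probability densities on $K$ and a moment function $g$. The parameter of $Q\in E$ is the solution $\theta=Qg$ of
\begin{equation}\label{moment}
\int (g(x)-\theta)\,dQ(x)=0 .
\end{equation}
The data follow an \emph{$\eps$-contamination} \cite{Huber} of some $P_0\in E$, namely
\begin{equation}\label{huber}
P=(1-\eps)P_0+\eps H,
\end{equation}
where $H$ is a probability measure on $K$. The empirical moment, which ignores $E$, has asymptotic bias at most $2\eps\|g\|_\infty$. This is the benchmark.

\subsection{Divergences}

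\subsubsection{Decomposable divergences}
A divergence satisfies $D(Q,P)\ge0$, with equality if and only if $Q=P$. It is \emph{decomposable} \cite{BTV,BM} on a class of densities if, for $Q,P$ in this class,
\[
D(Q,P)=\mathfrak D^0(Q)+\mathfrak D^1(P)+\int\rho_Q\,dP
\]
with all terms finite. Projecting $P$ then amounts to minimizing
\[
R(Q,P):=\mathfrak D^0(Q)+\int\rho_Q\,dP,
\]
in which $P$ may be replaced by the empirical measure $P_n$. These are the divergences of strictly proper scoring rules \cite{GR}. We assume no differentiability, locality or invariance of $D$.

\subsubsection{Power and Sobolev divergences}
For $0<\alpha\le1$ the power divergence of \cite{BHHJ} is
\[
D_\alpha(Q,P)=\int\varphi(q,p)\,d\lambda,\qquad
\varphi(u,v)=u^{1+\alpha}-\Big(1+\frac1\alpha\Big)u^\alpha v+\frac1\alpha v^{1+\alpha}.
\]
Its criterion is $R_\alpha(Q,P)=\int q^{1+\alpha}d\lambda-(1+1/\alpha)\int q^\alpha dP$.

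Let $J_t$ be the Bessel kernel on $\R^m$, with Fourier transform $(1+|\xi|^2)^{-t/2}$. Extending densities by zero outside $K$, put
\[
S_t(Q,P):=\|J_t*(q-p)\|^2_{L^2(\R^m)} .
\]
This Sobolev divergence is decomposable, with $\rho_Q=-2J_{2t}*q$, and $S_0=D_1$.

\subsection{On the choice of the divergence}

\subsubsection{Earlier work}
In a given parametric family, conditions for a bounded influence function are known for power divergences \cite{BHHJ} and for proper scoring rules \cite{DMV}. They give no bound that is uniform over models. Uniform bounds are available for minimum distance methods, through the argument of Donoho and Liu \cite{DL}. For bounded kernels the error is $O(\eps)$ in the kernel distance \cite{CA}. Procedures based on tests achieve $O(\eps)$ in total variation \cite{CGR}, hence for all bounded moments at once, but they do not minimize a decomposable criterion.

Two lower bounds are close to ours. He and Simpson \cite{HS} showed that locally linear estimators cannot have minimax bias in parametric families of high dimension. Uppal, Singh and P\'oczos \cite{USP} bounded the risk of all density estimators under contamination. The exponent $(s+t+m/2)/(s+m)$ is a special case of their lower bound (18), for a Hilbertian loss of order $-t$. For bounded moment functions their bound reduces to $\eps$, as must any bound valid for all estimators. We show that decomposable divergences suffer the Hilbertian exponent on these moments as well.

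\subsubsection{Specificity of the present approach}
As in \cite{BM}, the divergence is chosen first and is then applied to a range of models. We obtain three results on its worst case bias.

Theorem \ref{thm:hilbert} characterizes the bounded classes of continuous moment functions for which some decomposable divergence matches the order $\eps$ of the empirical moment.

Theorem \ref{thm:rate} gives the best order for H\"older densities of order $s$, bounded away from zero, and moment functions with $t$ bounded derivatives. It is
\begin{equation}\label{rate}
r_{s,t}(\eps):=
\begin{cases}
\eps^{(s+t+m/2)/(s+m)}&\text{if }2t<m,\\
\eps\sqrt{\log(1/\eps)}&\text{if }2t=m,\\
\eps&\text{if }2t>m,
\end{cases}
\end{equation}
and it is attained by $S_t$. The lower bound uses only convex models, which depend on $\eps$. Corollary \ref{cor:single} gives a slightly weaker bound with a single model.

Theorem \ref{thm:power} gives the exact order for $D_\alpha$, also when densities may vanish as in \cite{BM}. Here the lower bounds concern the mean, in fixed models with a fixed outlier. For instance, there is an adequate convex model of Lipschitz densities on $[0,1]$ in which every $D_\alpha$, $0<\alpha\le1$, gives a bias of order $\eps^{3/4}$.

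\section{Notation and properties of the smooth model}

\subsection{Constraints}
Moment functions belong to $C(K)$. For an integer $t\ge0$, let $\G_t$ consist of the restrictions to $K$ of the functions in $C^t(\R^m)$ whose partial derivatives of orders $0,\dots,t$ are bounded by $1$. For $f$ supported in $K$ we write
\[
\|f\|_{*}:=\sup_{g\in\G_t}\Big|\int gf\,d\lambda\Big| .
\]

\subsection{Regularity and smoothness assumptions}
The set $E$ is always nonempty and compact in $C(K)$. For $s>0$ let $\|\cdot\|_{(s)}$ be the H\"older norm on $K$. It is the sum of the sup norms of the derivatives of order at most $k=\lceil s\rceil-1$ and of the $(s-k)$-H\"older constants of those of order $k$. Thus $s=1$ is the Lipschitz case. We take $E$ inside one of the following classes of probability densities:
\[
B_s:=\{q:\|q-1\|_{(s)}\le 1/2\},\qquad
E_\delta:=\{q: q^\delta\text{ is $M$-Lipschitz}\}.
\]
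Here $0<\delta\le1$, and $M\ge9$ is fixed. Both classes are compact. On $B_s$ we have $1/2\le q\le3/2$, and $B_1\subset E_\delta$.

\begin{remark}
Conditions (G1), (G2), (M1) and (M2) of \cite{BM} hold for \eqref{moment}. Their conditions (E1) and (E2) hold in $B_s$ for $s\ge1$, and in $E_\delta$ for $\delta\le\alpha$. Their (M3) is automatic when $P_0\in E$, the only case considered here. We do not impose their (M4), which, taken at $\theta=\theta'$, leaves a single density for each value of $\theta$. The segments in Proposition \ref{prop:lower} satisfy it with a constant depending on $\eps$. The examples of Section \ref{sec:power} do not.
\end{remark}

\subsection{The estimator and its bias}
Let $\Pi_E(P)$ be the set of minimizers of $R(\cdot,P)$ on $E$. If there is none, let it be the set of limit points of minimizing sequences. Its elements are called projections. The estimator is $\widehat\theta_n=Q_ng$ with $Q_n\in\Pi_E(P_n)$.

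For $D_\alpha$ and $S_t$ the criterion is continuous in $Q$, and $\{\rho_Q:Q\in E\}$ is compact in $C(K)$. Hence $R(\cdot,P_n)\to R(\cdot,P)$ uniformly, almost surely, under sampling from $P$. Every limit point of $\widehat\theta_n$ is then of the form $Qg$ with $Q\in\Pi_E(P)$.

\begin{definition}
The bias $b(\eps;D,E,g)$ is the supremum of $|Qg-P_0g|$ over all $P_0\in E$, all $P$ as in \eqref{huber} for which $R(\cdot,P)$ is defined on $E$, and all $Q\in\Pi_E(P)$. For $\G\subset C(K)$, the worst case bias is
\[
b_s(\eps;D,\G):=\sup\{b(\eps;D,E,g):E\subset B_s,\ g\in\G\}.
\]
\end{definition}

Our lower bounds hold for every element of $\Pi_E(P)$, so the treatment of ties plays no role.

\section{Projection and second differences}

Let $D$ be decomposable on $B_s$. Put $L_q(p):=-R(q,p)$ and $F(p):=L_p(p)$. Each $L_q$ is affine, and $F(p)-L_q(p)=D(q,p)$. Therefore $F$ is strictly convex and $L_q$ supports it at $q$; this is the usual representation of a proper score \cite{GR}. Write
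\[
\Delta_vF(p):=F(p+v)+F(p-v)-2F(p).
\]
As a function of $v$ this is even and convex, zero at $v=0$ and positive elsewhere.

The first lemma says that if $F$ is less curved along $w$ than along $v$, then contamination along $v$ can move a projection along $w$.

\begin{lemma}\label{lem:plane}
Let $v\neq0$, and suppose that $p+xv+yw\in B_s$ for $|x|\le3$, $|y|\le1$. Assume that
\[
v\ge-\eps/8\qquad\text{and}\qquad\Delta_wF(p)\le\Delta_vF(p).
\]
For a suitable $y_0\in\{-1/4,1/4\}$, set
\[
q_\tau:=p-3v+y_0w+\tau(4v-y_0w),\qquad0\le\tau\le1 .
\]
Then $P:=q_0+4v$ is an $\eps$-contamination of $q_0$, and
\begin{equation}\label{gap}
R(q_\tau,P)\ge R(q_1,P)+\tfrac12\Delta_vF(p)\qquad\text{for }\tau\le1/4 .
\end{equation}
Consequently every projection $Q$ of $P$ on the segment $[q_0,q_1]$ satisfies, for all $g\in C(K)$,
\begin{equation}\label{move}
|Qg-Q_0g|\ge\frac1{16}\Big|\int gw\,d\lambda\Big|-\Big|\int gv\,d\lambda\Big| .
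\end{equation}
\end{lemma}

\begin{proof}
Since $q_0\ge1/2$, the function $H=q_0+4v/\eps$ is a probability density, and $P=(1-\eps)q_0+\eps H$.

Represent $p+xv+yw$ by the point $\xi=(x,y)$. In these coordinates let $f:=F-L_p$, and let $\ell_\xi:=L_q-L_p$, where $q$ is the density represented by $\xi$. Then $f\ge0$ is convex and $f(0,0)=0$. The function $\ell_\xi$ is affine, $\ell_\xi\le f$, and $\ell_\xi(\xi)=f(\xi)$. Put
\[
A:=\Delta_vF(p)=f(1,0)+f(-1,0)>0 .
\]
The hypothesis gives $f(0,\pm1)\le A$, hence $f(0,y)\le A|y|$ for $|y|\le1$.

The density $P$ is represented by $\pi=(1,y_0)$, and $q_1$ by $(1,0)$. Choose the sign of $y_0$ so that
\begin{equation}\label{far}
\ell_{(1,0)}(\pi)\ge\ell_{(1,0)}(1,0)=f(1,0).
\end{equation}
For $\tau\le1/4$, the density $q_\tau$ is represented by $\xi=(-x,y)$ with $2\le x\le3$ and $|y|\le1/4$. Convexity, applied to
\[
(-1,0)=\frac1x\,\xi+\frac{x-1}x\Big(0,\frac{-y}{x-1}\Big),
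\]
gives $f(\xi)/x\ge f(-1,0)-A/8$. Moreover $(\xi+x\pi)/(1+x)=(0,y')$ with $|y'|\le1/4$. Evaluating $\ell_\xi\le f$ at this point gives $f(\xi)+x\ell_\xi(\pi)\le(1+x)A/4$. Hence
\[
\ell_\xi(\pi)\le\frac{3A}8-\frac{f(\xi)}x\le\frac A2-f(-1,0)=f(1,0)-\frac A2 .
\]
With \eqref{far} this is \eqref{gap}. So every projection is some $q_\tau$ with $\tau\ge1/4$, and \eqref{move} follows.
\end{proof}

The second lemma provides suitable directions for any convex function. It compares, on a torus, a large move in one coordinate with small moves in all the others. This configuration is borrowed from the metric cotype inequality of Mendel and Naor \cite{MN}. We identify $\R^{2N}$ with $\mathbb C^N$.

\begin{lemma}\label{lem:torus}
Let $N\ge2$ and let $f$ be continuous and convex on $[-3,3]^{2N}$. There exist a coordinate vector $e$ of $\R^{2N}$ and a point $a\in\mathbb C^N$, with one coordinate zero and the others of modulus one, such that
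\[
\Ex\,\Delta_{w(\sigma)}f(a)\le\Delta_{3e}f(a),\qquad
w(\sigma):=N^{-1/2}(\mathrm i\,\sigma_ja_j)_{j\le N},
\]
where the $\sigma_j$ are independent uniform signs.
\end{lemma}

\begin{proof}
Let $Z$ have independent coordinates, uniform on the unit circle. Let $I$ be uniform on $\{1,\dots,N\}$, with $Z,I,\sigma$ independent. Denote by $Z^{(r)}$ the vector $Z$ with its $I$th coordinate multiplied by $r$, and take $a=Z^{(0)}$. By rotation invariance, $a\pm w(\sigma)$ has the law of $\beta Z^{(0)}$, where $\beta=\sqrt{1+1/N}$. We have
\[
\Ex f(\beta Z^{(0)})\le\Ex f(\beta Z)\le\Ex f\big((1+1/N)Z\big)\le\Ex f(Z^{(2)})=\Ex f(Z^{(-2)}).
\]
The first inequality holds because $Z^{(0)}$ is the midpoint of $Z^{(1)}$ and $Z^{(-1)}$, both distributed as $Z$. The second holds because $r\mapsto\Ex f(rZ)$ is even and convex. The third is Jensen's inequality, since $\Ex[Z^{(2)}\mid Z]=(1+1/N)Z$.

Let $e_I$ be the $I$th coordinate vector of $\mathbb C^N$ and $u:=2Z_Ie_I$, so that $Z^{(\pm2)}=a\pm u$. By the above, some value of $(Z,I)$ satisfies $\Ex_\sigma\Delta_{w(\sigma)}f(a)\le\Delta_uf(a)$. Finally $u$ lies in the convex hull of $\pm3e_I$ and $\pm3\mathrm ie_I$, and $u\mapsto\Delta_uf(a)$ is even and convex.
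\end{proof}

\section{Linear bias: existence of a suitable divergence}

Lemma \ref{lem:plane} turns a bound on the bias into inequalities that are linear in $F$. Averaging these inequalities produces a quadratic form, and leads to the following result, proved in the Appendix.

\begin{theorem}\label{thm:hilbert}
Let $s>0$ and let $\G$ be a bounded subset of $C(K)$. The following are equivalent.
\begin{enumerate}
\item[(i)] Some divergence $D$, decomposable on $B_s$, satisfies $b_s(\eps;D,\G)=O(\eps)$ as $\eps\to0$.
\item[(ii)] $\G$ is a bounded subset of a Hilbert space continuously embedded in $C(K)$.
\end{enumerate}
The equivalence persists if only convex sets $E$ are allowed in (i). Under (ii), $D$ can be taken to be a squared kernel distance.
\end{theorem}

So whenever any decomposable divergence has linear worst case bias, a kernel divergence has it too. Condition (ii) has been studied for its own sake. Steinwart \cite{Steinwart} showed that it fails for the unit ball of $C(K)$, and Sch\"olpple and Steinwart \cite{SS} found the smoothness threshold $m/2$ for classical function spaces. The next section measures the loss when (ii) fails, without using these results.

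\section{Asymptotic properties of the bias}

In this section constants depend only on $m,s,t$, and on $\alpha$ when $D_\alpha$ is used. Let $\Lambda(h)$ be $h^{t-m/2}$, $\sqrt{\log(1/h)}$ or $1$, according as $2t<m$, $2t=m$ or $2t>m$. Then
\[
r_{s,t}(\eps)\asymp\eps\Lambda(h)\qquad\text{when }h\asymp\eps^{1/(s+m)} .
\]

\subsection{Lower bound}
Let $1/h$ be an even integer, and divide $K$ into $2N=h^{-m}$ cells $z_i+[0,h]^m$. Pair each cell in $\{x_1\le1/2\}$ with its translate by $(1/2,0,\dots,0)$. The two cells of a pair index the real and imaginary parts of one coordinate of $\mathbb C^N$. Fix a smooth probability density $\phi$ with compact support in $(0,1)^m$, and put
\[
\phi_i(x):=h^{-m}\phi\Big(\frac{x-z_i}h\Big),\qquad
Ta:=\frac\eps{24}\sum_{i=1}^{2N}a_i(\phi_i-1)\quad\text{on }K,\qquad a\in\R^{2N}.
\]
The $\phi_i$ have disjoint supports, so
\begin{equation}\label{Tnorm}
\|Ta\|_\infty\le C\eps h^{-m}|a|_\infty,\qquad\|Ta\|_{(s)}\le C\eps h^{-m-s}|a|_\infty .
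\end{equation}
For small $\eps$ we can therefore choose $h\asymp\eps^{1/(s+m)}$ such that $\|Ta\|_{(s)}\le1/4$ whenever $|a|_\infty\le11$.

\begin{lemma}\label{lem:size}
Let $2t\le m$. There is $c_1\in(0,1)$ such that, for small $\eps$ and any $a$ and $w(\sigma)$ of the form described in Lemma \ref{lem:torus},
\[
\Pr\big(\|Tw(\sigma)\|_*\ge c_1\eps\Lambda(h)\big)\ge c_1 .
\]
\end{lemma}

The proof is in the Appendix. For $m=2$ and $t=1$ the logarithm is the one found by Ajtai, Koml\'os and Tusn\'ady \cite{AKT} in optimal matching.

\begin{proposition}\label{prop:lower}
There are $c,\eps_0>0$ with the following property. For every $\eps\le\eps_0$ and every $D$ decomposable on $B_s$, there exist a segment $E\subset B_s$ and $g\in\G_t$ such that $b(\eps;D,E,g)\ge c\,r_{s,t}(\eps)$.
\end{proposition}

\begin{proof}
Let $2t>m$. Take $E=[1,q]$ for a fixed $q\ne1$ in $B_s$, with $p_0=1$ and $H=Q$. Then $P\in E$ is its own projection, and $\|P-1\|_*=\eps\|q-1\|_*$.

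Let $2t\le m$. Fix a density $p_*$ with $\|p_*-1\|_{(s)}\le1/4$, for instance $p_*=1$. The function $a\mapsto F(p_*+Ta)$ is finite and convex on $[-11,11]^{2N}$, hence continuous in the interior. Take $a$ and $e$ from Lemma \ref{lem:torus} and put
\[
p:=p_*+Ta,\qquad v:=3Te=\frac\eps8(\phi_i-1),\qquad W:=Tw(\sigma),
\]
where $i$ is the index of $e$. Then $\Ex\Delta_WF(p)\le\Delta_vF(p)$. By Markov's inequality, $\Delta_WF(p)>(2/c_1)\Delta_vF(p)$ has probability at most $c_1/2$. Choose $\sigma$ outside this event and inside the event of Lemma \ref{lem:size}. By convexity, $w:=c_1W/2$ satisfies
\[
\Delta_wF(p)\le\Delta_vF(p),\qquad\|w\|_*\ge c_1^2\eps\Lambda(h)/2 .
\]
All hypotheses of Lemma \ref{lem:plane} hold, and $\|v\|_*\le\eps/4$. So \eqref{move} gives a bias of at least $c\eps\Lambda(h)-\eps/4$ for some $g\in\G_t$. Since $\Lambda(h)\to\infty$, the claim follows.
\end{proof}

In this construction the contaminated density itself lies in $B_s$. The contamination therefore cannot be excluded on grounds of smoothness.

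\subsection{Upper bound}
The next result is proved in the Appendix.

\begin{proposition}\label{prop:upper}
For small $\eps$ and $0<\alpha\le1$,
\[
b_s(\eps;S_t,\G_t)\le C\,r_{s,t}(\eps),\qquad b_s(\eps;D_\alpha,\G_0)\le C\,r_{s,0}(\eps).
\]
\end{proposition}

The two propositions together give the best possible order.

\begin{theorem}\label{thm:rate}
Let $s>0$ and let $t\ge0$ be an integer. As $\eps\to0$,
\[
\inf_D\,b_s(\eps;D,\G_t)\asymp b_s(\eps;S_t,\G_t)\asymp r_{s,t}(\eps),
\]
where, for each $\eps$, the infimum runs over all divergences decomposable on $B_s$. The same holds if only convex sets $E$ are allowed.
\end{theorem}

In particular, tuning the divergence to $\eps$ or to $s$ does not improve the order. The segments can also be assembled into one model, which is no longer convex; see the Appendix.

\begin{corollary}\label{cor:single}
Let $2t\le m$, let $D$ be decomposable on $B_s$, and let $0<\omega(\eps)=o(r_{s,t}(\eps))$. There exist a compact $E\subset B_s$ and $g\in\G_t$ such that
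\[
\limsup_{\eps\to0}\,b(\eps;D,E,g)/\omega(\eps)=\infty .
\]
In particular one may take $\omega(\eps)=\eps$.
\end{corollary}

\section{Estimating a mean with power divergences}\label{sec:power}

Constants may now also depend on $\delta$ and $M$. The function $\varphi(u,v)$ is the first order Taylor remainder of $v^{1+\alpha}/\alpha$ at $u$, so
\begin{equation}\label{phi}
\varphi(u,v)\ge\tfrac12\max(u,v)^{\alpha-1}(u-v)^2 .
\end{equation}
Let $P$ be as in \eqref{huber} with $\eps\le1/2$, and let $q,p_0$ both lie in $B_s$ or both in $E_\delta$. Write
\[
d:=D_\alpha(Q,P_0),\qquad U:=\int(q^\alpha-p_0^\alpha)\,dH .
\]
These classes are uniformly bounded, so \eqref{phi} gives $\|q-p_0\|_2^2\le Cd$. Also
\[
R_\alpha(Q,P)-R_\alpha(P_0,P)=(1-\eps)d+\eps\int(q^{1+\alpha}-p_0^{1+\alpha})\,d\lambda-\Big(1+\frac1\alpha\Big)\eps U .
\]
The middle term has modulus at most $C\eps\sqrt d\le d/4+C\eps^2$. Hence
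\begin{equation}\label{sandwich}
\frac d4-C\eps^2\le R_\alpha(Q,P)-R_\alpha(P_0,P)+\Big(1+\frac1\alpha\Big)\eps U\le2d+C\eps^2 .
\end{equation}

\begin{lemma}\label{lem:spike}
Let $H$ be the point mass at $z$, and let $0<\kappa<1$. Suppose that, for every small $u>0$, the set $E$ contains a density with $U\ge u$ and $d\le C_0u^{1+1/\kappa}$. Then, for small $\eps$, every projection of $P$ on $E$ satisfies $q^\alpha(z)-p_0^\alpha(z)\ge c\,\eps^\kappa$.
\end{lemma}

\begin{proof}
Take $u=(\eps/(2C_0))^\kappa$, so that $2d\le\eps u$. By the right side of \eqref{sandwich}, the minimum of $R_\alpha(\cdot,P)-R_\alpha(P_0,P)$ is at most $-\eps u+C\eps^2$. By the left side, a projection has $(1+1/\alpha)U\ge u-2C\eps$.
\end{proof}

Thus the outlier forces a peak in the fitted density. In the two examples below the model converts this peak into a shift of the mean $\theta=\int x_1\,dQ$.

\begin{example}[An adequate convex model]\label{ex:convex}
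Let $z$ be the centre of $K$, let $y:=x_1-1/2$, and put
\[
E:=\Big\{q\in B_s:\int y^3q\,d\lambda\ge|q(z)-1|^{1+m/(2s)}\Big\},\qquad p_0=1 .
\]
This set is convex and compact. On it $R_\alpha(Q,P)$ is strictly convex in $Q$, and jointly continuous when $P$ carries the weak topology. So every probability measure has a unique projection, which depends continuously on it. The estimator is therefore consistent, and the model is adequate in the sense of \cite{BM}.

Let $H$ be the point mass at $z$. Take $\zeta$ smooth, even and compactly supported, with $\zeta(0)=1$ and $\int\zeta=0$. For a small constant $c'$ and all small $h$, the density
\[
q_h:=1+c'h^s\zeta\Big(\frac{x-z}h\Big)+(c'h^s)^{1+m/(2s)}\frac{y^3}{\int y^6d\lambda}
\]
belongs to $E$. It has $U\asymp h^s$ and $d\le Ch^{2s+m}$. Lemma \ref{lem:spike} applies with $\kappa=s/(s+m)$, so the projection $q$ has $q(z)-1\ge c\eps^\kappa$. By the definition of $E$,
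\begin{equation}\label{third}
\int y^3q\,d\lambda\ge c\,r_{s,0}(\eps).
\end{equation}

To pass to the mean, let $\chi:=y-\frac{28}5y^3$. It vanishes at $z$ and is orthogonal to $1$ and to $y^3$. So $1\pm c''\chi\in E$ for some $c''>0$. With $f:=q-1$, the derivatives of $R_\alpha(\cdot,P)$ at $q$ toward these two densities are nonnegative:
\[
\int(\pm c''\chi-f)\,q^{\alpha-1}\big(f\,d\lambda-\eps\,d(H-\lambda)\big)\ge0 .
\]
Hence $|\int\chi q^{\alpha-1}f\,d\lambda|\le C\eps$. Moreover $|q^{\alpha-1}-1|\le C|f|$, and $\|f\|_2^2\le C\eps$ by \eqref{sandwich}. So $|\int\chi f\,d\lambda|\le C\eps$, and \eqref{third} gives
\[
\int x_1\,dQ-\frac12=\int\chi f\,d\lambda+\frac{28}5\int y^3q\,d\lambda\ge c\,r_{s,0}(\eps).
\]
The left side is the almost sure limit of $\widehat\theta_n-\theta_0$. By Proposition \ref{prop:upper} it has exact order $r_{s,0}(\eps)$, which is $\eps^{3/4}$ for $m=s=1$. The sample mean has no bias at all here.
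\end{example}

\begin{example}[The full smoothness class with two moment conditions]\label{ex:full}
Let $p_0(x)$ be proportional to $(x_1-1/2)_+^{1/\delta}$, and let $\theta_0$ be its mean in the first coordinate. The Lipschitz constant of $p_0^\delta$ is $(1+1/\delta)^\delta2^{1+\delta}\le8$. Put $\kappa:=\alpha/(1+m\delta)$. Let $E$ consist of all $q\in E_\delta$ such that, for some $\theta$,
\[
\int x_1\,dQ=\theta,\qquad\int(1/2-x_1)_+\,dQ=|\theta-\theta_0|^{2/(1+\kappa)} .
\]
Let $H$ be the point mass at the origin. Fix smooth functions $\chi_0,\chi_1$ supported in $\{x_1\ge3/4\}$, with $\int\chi_0=1$, $\int\chi_1=0$ and $\int x_1\chi_1=1$. Put
\[
q_h:=p_0+(h-|x|)_+^{1/\delta}-\mu_h\chi_0+\beta_h\chi_1,\qquad
\mu_h:=\int_K(h-|x|)_+^{1/\delta}d\lambda\asymp h^{m+1/\delta}.
\]
Some $\beta_h=O(\mu_h^{(1+\kappa)/2})$ makes the moment conditions hold, and then $q_h\in E$ for small $h$. This density has $U=h^{\alpha/\delta}$ and
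\[
d\le Ch^{m+(1+\alpha)/\delta}+C\mu_h^{1+\kappa}\le CU^{1+1/\kappa}.
\]
By Lemma \ref{lem:spike}, every projection has $q^\delta(0)\ge a:=c\,\eps^{\delta/(1+m\delta)}$. Then $q(x)\ge(a-M|x|)_+^{1/\delta}$, so $\int(1/2-x_1)_+dQ\ge c\,a^{m+1/\delta}\ge c\eps$. The second moment condition yields
\[
|\theta-\theta_0|\ge c\,\eps^{(1+\kappa)/2}.
\]
\end{example}

No model in $E_\delta$ has a larger order of bias than the worse of these two, with $s=1$ in the first. This rests on the following inequality, proved in the Appendix.

\begin{lemma}\label{lem:interp}
Let $\kappa_*:=\min\{1/(1+m),\ \alpha/(1+m\delta)\}$. For $q,p\in E_\delta$,
\[
\sup_K\,(q^\alpha-p^\alpha)\le C\,D_\alpha(Q,P)^{\kappa_*/(1+\kappa_*)}.
\]
\end{lemma}

\begin{theorem}\label{thm:power}
Let $0<\alpha\le1$. The following hold as $\eps\to0$.
\begin{enumerate}
\item[(i)] For all $s>0$ and all integers $t\ge0$, $\ b_s(\eps;D_\alpha,\G_t)\asymp r_{s,0}(\eps)$.
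\item[(ii)] For $0<\delta\le1$ and $M\ge9$,
\[
\sup_{E\subset E_\delta,\ g\in\G_0}b(\eps;D_\alpha,E,g)\asymp\eps^{(1+\kappa_*)/2}.
\]
This order is the best possible among divergences decomposable on $E_\delta$ if and only if $\alpha\ge(1+m\delta)/(1+m)$.
\end{enumerate}
In both parts the order is attained for the mean, with a model, a true density and an outlier that do not depend on $\eps$.
\end{theorem}

\begin{proof}
Each $\G_t$ is contained in $\G_0$ and contains a positive multiple of $x_1$. So (i) follows from Proposition \ref{prop:upper} and Example \ref{ex:convex}.

For (ii), \eqref{sandwich} and Lemma \ref{lem:interp} show that a projection satisfies
\[
d\le C\eps^2+C\eps\,d^{\kappa_*/(1+\kappa_*)} .
\]
Hence $d\le C\eps^{1+\kappa_*}$, and $|Qg-P_0g|\le\|q-p_0\|_2\le C\sqrt d$. The matching lower bound is Example \ref{ex:convex} with $s=1$ if $\kappa_*=1/(1+m)$, and Example \ref{ex:full} otherwise.

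Since $B_1\subset E_\delta$, Proposition \ref{prop:lower} shows that no decomposable divergence improves on $r_{1,0}(\eps)$. This order corresponds to $\kappa_*=1/(1+m)$, and $D_1$ attains it. Finally, $\kappa_*=1/(1+m)$ is equivalent to the stated condition on $\alpha$.
\end{proof}

Condition (E2) of \cite{BM} is the case $\delta=\alpha$. The exponent is then $\frac12+\frac{\alpha}{2(1+m\alpha)}$. It is optimal only for $\alpha=1$, and it tends to $1/2$ as $\alpha\to0$.

\section{Conclusion}

Adequacy does not imply robustness. In an adequate convex model of smooth densities, a power divergence can estimate the mean with a bias polynomially larger than that of the sample mean.

How far this can be repaired depends on the moment functions. If they are only bounded and continuous, and the densities lie in $B_s$, then the power divergences already have the best worst case order among decomposable divergences. If they have $t\ge1$ bounded derivatives, the power divergences are suboptimal and $S_t$ is optimal. The order $\eps$ is recovered exactly when $2t>m$, whatever the value of $s$.

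The general lower bounds choose the model after the divergence. This cannot be avoided: by Theorem \ref{thm:hilbert}, a divergence built from finitely many given moment functions has linear bias for them. All results concern the limit of large samples; the interplay between contamination and sampling error is not treated here.

\section{Appendix}

\subsection{Proof of Theorem \ref{thm:hilbert}}
Assume (ii), with Hilbert space $\mathcal H$. For a finite signed measure $\mu$ on $K$ put
\[
\|\mu\|^2:=\|\mu\|_{\mathcal H^*}^2+\|J_m*\mu\|_2^2 .
\]
This is a Hilbertian norm, dominated by a multiple of the total variation norm because $J_m\in L^2$. The divergence $D(Q,P)=\|Q-P\|^2$ is decomposable, with $\rho_Q=-2(u_Q+J_{2m}*q)$, where $u_Q\in\mathcal H$ represents $Q$. As in \cite{DL}, a projection satisfies
\[
\|Q-P_0\|\le\|Q-P\|+\|P-P_0\|\le2\|P-P_0\|\le C\eps .
\]
Since $|Qg-P_0g|\le\|g\|_{\mathcal H}\|Q-P_0\|$, (i) follows.

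Conversely, assume that $b(\eps;D,E,g)\le C_0\eps$ for all small $\eps$, uniformly over segments $E\subset B_s$ and $g\in\G$. We may suppose that $\|g\|_\infty\le1$ on $\G$. Fix distinct points $y_1,\dots,y_n\in K$. Choose smooth probability densities $\phi_i$ on $K$ with small disjoint supports near these points, and put
\[
\psi_a:=\sum_ia_i(\phi_i-1),\qquad|a|_\G:=\sup_{g\in\G}\Big|\int g\psi_a\,d\lambda\Big|,\qquad a\in\R^n .
\]
The map $a\mapsto\psi_a$ is injective. So $f(a):=F(1+\psi_a)$ is strictly convex on a ball centred at the origin. Let $V$ be the concentric open ball of half the radius.

Fix $i$, and fix $a$ with $|a|_\G>C_1:=128C_0+32$. For small $\eps$, apply Lemma \ref{lem:plane} with $v=\eps(\phi_i-1)/8$, $w=\eps\psi_a/8$ and $p=1+\psi_{a'}$, where $a'\in V$. If $\Delta_wF(p)\le\Delta_vF(p)$, then \eqref{move} would give
\[
C_0\eps\ge\eps|a|_\G/128-\eps/4>C_0\eps .
\]
Therefore $\Delta_{\eps a/8}f>\Delta_{\eps e_i/8}f$ on $V$. Integrate this against a fixed smooth function $\vartheta\ge0$, not identically zero, with compact support in $V$. Move the differences onto $\vartheta$, divide by $(\eps/8)^2$, and let $\eps\to0$. We obtain
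\[
a^\top\Gamma a\ge\Gamma_{ii},\qquad\Gamma:=\int f\,\nabla^2\vartheta .
\]
The matrix $\Gamma$ is positive definite, since the second derivative of $f$ along any line is a positive measure charging every interval. Normalize it so that $\max_i\Gamma_{ii}=1$. By homogeneity, $|a|_\G\le C_1(a^\top\Gamma a)^{1/2}$ for all $a$.

Now shrink the supports of the $\phi_i$ to the points $y_i$, and extract a limit of the matrices. With $\bar g:=g-\int g\,d\lambda$, we get a positive semidefinite $\Gamma$, with diagonal at most $1$, such that
\begin{equation}\label{kernel}
\Big|\sum_ia_i\bar g(y_i)\Big|\le C_1(a^\top\Gamma a)^{1/2}\qquad(a\in\R^n,\ g\in\G).
\end{equation}
The constant does not depend on the points. By compactness of $[-1,1]^{K\times K}$, there is a positive semidefinite kernel $k$ with $k(x,x)\le1$ whose Gram matrices all satisfy \eqref{kernel}.

In its reproducing kernel Hilbert space, \eqref{kernel} says that $k(\cdot,y)\mapsto\bar g(y)$ extends to a linear functional of norm at most $C_1$. So $\bar g$ belongs to this space, with norm at most $C_1$. The Hilbert norm dominates the sup norm. Hence the closed span of the functions $\bar g$ consists of continuous functions with zero integral. Adding the constants as an orthogonal summand gives (ii).

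\subsection{Proof of Lemma \ref{lem:size}}
Let $w_i$, $i\le2N$, be the real coordinates of $w(\sigma)$. Put $\eta:=\eps/24$ and $W:=Tw(\sigma)$.

\emph{Case $2t<m$.} Choose a smooth $\chi$ with compact support in $(0,1)^m$, with $\int\chi=0$, $\int\chi\phi>0$, and derivatives of orders $0,\dots,t$ bounded by $1$. Then
\[
g(x):=h^t\sum_i\operatorname{sgn}(w_i)\,\chi\Big(\frac{x-z_i}h\Big)
\]
belongs to $\G_t$. For every $\sigma$,
\[
\int gW\,d\lambda=\eta h^t\Big(\int\chi\phi\Big)\sum_i|w_i|\ge c\eta h^t\frac{N-1}{\sqrt N}\ge c\eps h^{t-m/2}.
\]

\emph{Case $2t=m$.} We use two classical facts. First, $J_t(x)\asymp|x|^{-m/2}$ for $0<|x|\le\sqrt m$ \cite[Chapter V, \S3]{Stein}. Second, by the H\"ormander--Mikhlin theorem \cite[Theorem 6.2.7]{Grafakos}, a Fourier multiplier whose derivatives of each order $j\ge0$ are $O(|\xi|^{-j})$ is of weak type $(1,1)$. This applies to $f\mapsto\partial^\nu J_t*f$ for $|\nu|\le t$.

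Let $f$ be smooth with support in $K$. By the Hahn--Banach and Riesz theorems, $f=\sum_{|\nu|\le t}\partial^\nu\mu_\nu$ for measures $\mu_\nu$ whose total variations add up to at most $\|f\|_*$. Mollify this identity, apply the weak type bounds, and pass to the limit by Fatou's lemma. This gives
\begin{equation}\label{weak}
u\,\lambda\{|J_t*f|>u\}\le C\|f\|_*\qquad(u>0).
\end{equation}

Take $f=W_0:=\eta\sum_iw_i\phi_i$, and put $L:=\log(1/h)$. For $x\in K$ we have $k_i(x):=J_t*\phi_i(x)\asymp(h+|x-z_i|)^{-m/2}$. Consequently, if $j$ and $j'$ are paired cells,
\[
\sum_ik_i(x)^2\le CNL,\qquad\int_Kk_i^2\,d\lambda\ge cL,\qquad\int_Kk_jk_{j'}\,d\lambda\le C .
\]
The last bound holds because $|z_j-z_{j'}|=1/2$. Now
\[
J_t*W_0=\eta N^{-1/2}\sum_j\sigma_j(\gamma_jk_j+\gamma'_jk_{j'}),\qquad\gamma_j^2+\gamma_j'^2=1,
\]
where the sum runs over $N-1$ pairs. So $V(x):=\Ex(J_t*W_0(x))^2$ satisfies $V\le C\eta^2L$ on $K$, and $\int_KV\ge c\eta^2L$ for small $h$. Hence $V\ge c\eta^2L$ on a subset of $K$ of measure at least $c$.

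A Rademacher sum $X$ satisfies $\Ex X^4\le3(\Ex X^2)^2$, so $\Pr(X^2\ge\Ex X^2/2)\ge1/12$ by the Paley--Zygmund inequality. Therefore
\[
Y:=\lambda\{x\in K:|J_t*W_0(x)|>c\eta\sqrt L\}
\]
has $\Ex Y\ge c_2>0$. As $Y\le1$, we have $Y\ge c_2/2$ with probability at least $c_2/2$. On this event \eqref{weak} gives $\|W_0\|_*\ge c\eta\sqrt L$.

Finally $\|W\|_*\ge\|W_0\|_*-|\int W_0|$, and $\Ex(\int W_0)^2\le2\eta^2$. So $|\int W_0|\le\eta L^{1/4}$ outside an event of probability at most $2L^{-1/2}$. Since $L\to\infty$, the lemma follows.

\subsection{Proof of Proposition \ref{prop:upper}}
For a minimizer $Q$, the inequality $R(Q,P)\le R(P_0,P)$ reads
\begin{equation}\label{basic}
D(Q,P_0)\le\eps\int(\rho_{P_0}-\rho_Q)\,d(H-P_0)\le2\eps\|\rho_Q-\rho_{P_0}\|_\infty .
\end{equation}
Let $D=S_t$. Put $f:=q-p_0$, $A:=\|J_t*f\|_2$ and $h:=\eps^{1/(s+m)}$. Then $A^2\le4\eps\|J_{2t}*f\|_\infty$. By Plancherel's formula, $|\int fu|\le CA\|u\|_{H^t}$ for $u$ in the Sobolev space $H^t(\R^m)$.

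For $h\le1/2$, every $x\in K$ is a vertex of a cube of side $h$ contained in $K$. Rescaling and reflecting a fixed smooth kernel, we get a function $u$ supported in this cube, with $\|u\|_1\le C$ and $\|u\|_{H^t}\le Ch^{-t-m/2}$, which reproduces at $x$ all polynomials of degree less than $s$. Taylor's formula gives $|f(x)-\int fu|\le Ch^s$. Hence
\begin{equation}\label{sup}
\|f\|_\infty\le C\big(h^s+h^{-t-m/2}A\big).
\end{equation}
We claim that
\begin{equation}\label{pot}
\|J_{2t}*f\|_\infty\le C\big(h^{s+2t}+\Lambda(h)A\big).
\end{equation}
For $t=0$ this is \eqref{sup}. For $t\ge1$, write $J_{2t}=J'+J''$ by means of a smooth frequency cutoff at $|\xi|\asymp1/h$. The low frequency part satisfies
\[
\|J'\|_{H^t}^2\le C\int_{|\xi|\le2/h}(1+|\xi|^2)^{-t}d\xi\le C\Lambda(h)^2 .
\]
By scaling, the smooth dyadic piece of $J_{2t}$ at frequencies $|\xi|\asymp2^j/h$, $j\ge0$, has $L^1$ norm at most $C(2^{-j}h)^{2t}$. So $\|J''\|_1\le Ch^{2t}$, and
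\[
\|J_{2t}*f\|_\infty\le C\Lambda(h)A+Ch^{2t}\|f\|_\infty .
\]
Now \eqref{pot} follows from \eqref{sup} and $h^{t-m/2}\le\Lambda(h)$.

Since $\eps h^{s+2t}=\eps^2h^{2t-m}\le\eps^2\Lambda(h)^2$, we obtain $A^2\le C\eps^2\Lambda(h)^2+C\eps\Lambda(h)A$. Thus $A\le C\eps\Lambda(h)$. After multiplication by a fixed cutoff, every $g\in\G_t$ has an extension with $H^t$ norm at most $C$. So $|\int gf|\le CA$, which is the first bound.

On $B_s$ we have $D_\alpha(Q,P_0)\ge c\|f\|_2^2$ by \eqref{phi}, and $\|q^\alpha-p_0^\alpha\|_\infty\le C\|f\|_\infty$. So \eqref{basic} gives $\|f\|_2^2\le C\eps\|f\|_\infty$, and the argument for $t=0$ applies.

\subsection{Proof of Corollary \ref{cor:single}}
Fix a smooth $\chi\ne0$ with $\int\chi\,d\lambda=0$ and $\|\chi\|_{(s)}\le1/4$. Run the proof of Proposition \ref{prop:lower} with $p_*=1+2^{-k}\chi$ and $\eps=\eps_k\downarrow0$. It gives segments $I_k=[p_k,p_k+f_k]$ on which \eqref{gap} holds, with $\|f_k\|_*\ge c\,r_{s,t}(\eps_k)$. By \eqref{Tnorm}, we can take $\eps_k$ so small that $I_k$ lies within $4^{-k}$ of $1+2^{-k}\chi$ in sup norm.

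By the Banach--Steinhaus theorem, the functions $g$ for which $\int gf_k/\omega(\eps_k)$ is unbounded are dense in $C_b^t(\R^m)$. Choose one with $\int g\chi\neq0$, and scale it into $\G_t$. The set
\[
E:=\{1\}\cup\bigcup_{k\ge k_0}I_k
\]
is compact. For $k_0$ large, the values of $Qg$ on $I_k$ and on $E\setminus I_k$ differ by at least $c2^{-k}\ge|\int gf_k|$. By \eqref{gap}, no projection on $E$ of the contaminated version of $p_k$ has the form $p_k+\tau f_k$ with $\tau<1/4$. Hence $b(\eps_k;D,E,g)\ge|\int gf_k|/4$.

\subsection{Proof of Lemma \ref{lem:interp}}
Let $q(z)>p(z)$. Write $q^\delta(z)=a$ and $p^\delta(z)=(1-r)a$, so that $0<r\le1$ and $0<a\le1+M\sqrt m$. Then
\[
u:=q^\alpha(z)-p^\alpha(z)\le Ca^{\alpha/\delta}r .
\]
The set $\{x\in K:|x-z|\le ar/(4M)\}$ has measure at least $c(ar)^m$. On it,
\[
a(1-r/4)\le q^\delta\le5a/4,\qquad p^\delta\le a(1-3r/4),
\]
so $q-p\ge c\,a^{1/\delta}r$ there. By \eqref{phi},
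\[
D_\alpha(Q,P)\ge c\,a^{m+(1+\alpha)/\delta}\,r^{m+2}.
\]
The definition of $\kappa_*$ gives $1+1/\kappa_*\ge m+2$ and $(\alpha/\delta)(1+1/\kappa_*)\ge m+(1+\alpha)/\delta$. As $a$ and $r$ are bounded, $u^{1+1/\kappa_*}\le C\,D_\alpha(Q,P)$.

\end{document}
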